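\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\mn}{\mathrm{m}}
\newcommand{\ax}{\mathrm{a}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]

\title{Weight Bands for Fleet Routing: The Exact Degree Threshold\\ for Unique and Tractable Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $N$ coordinated fleets share a congested network, the equilibrium is known to be unique for latencies of low degree, and it can fail to be unique for general convex latencies. We find the exact boundary, with or without additional selfish drivers, and show that it is also the boundary of efficient computation. The critical degree is $3+4/(N-1)$, with two exceptions: it is $5+4\sqrt2$ for one fleet among selfish drivers, and $3+2\sqrt3$ for two fleets among selfish drivers. Up to this degree the equilibrium is unique and can be approximated in polynomial time. Above it there are games with several equilibria, and approximating an equilibrium is PPAD-complete, even when all users face the same latencies and each has one origin and one destination. For the quartic latencies used in traffic planning, five fleets are therefore tractable and six are not. The positive result follows the Small-Gain Nash approach of choosing player weights that make a non-monotone game monotone. The negative result is a converse: when no such weights exist, the network can simulate any affine variational inequality on a box.
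\end{abstract}

\section{Introduction}

Road traffic is increasingly a mixture of individual drivers, who take shortest paths, and fleets, whose operators minimize the total delay of their own vehicles. Harker introduced this mixed equilibrium model in 1988~\cite{harker}. Without the individual drivers it is the atomic splittable routing game~\cite{ors}. These games generally have no potential function, so neither uniqueness nor efficient computation follows from convex optimization.

Both questions have had only partial answers. For $N$ fleets on an arbitrary network with latencies $a+bX^p$, Altman, Ba\c{s}ar, Jim\'enez and Shimkin~\cite{abjs} proved uniqueness when $p<3+2/(N-1)$. Bhaskar, Fleischer, Hoy and Huang~\cite{bfhh} showed that uniqueness fails for general convex latencies. With selfish drivers present, the Euclidean monotonicity argument stops at degree three, just short of the standard quartic Bureau of Public Roads (BPR) latency. On the computational side, Klimm and Warode~\cite{kw} proved PPAD-completeness when each player has its own latency functions, which leaves open the usual model of common latencies.

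We ask for which degrees, and for how many fleets, the equilibrium is unique and computable on every network.

Our starting point is Sharma's Small-Gain Nash framework~\cite{sgn}, which builds on Rosen~\cite{rosen}. It treats player weights as design variables and identifies a \emph{band} of weight ratios in which a game is monotone, even when it is not monotone in the Euclidean metric. We compute such a band for each state of a single link and intersect the bands over all states. Whether the intersection is empty turns out to decide both questions.

Call a population \emph{mixed} if it has $N\ge1$ fleets and selfish drivers, and \emph{pure} if it has $N\ge2$ fleets only. Define
\begin{equation}\label{eq:pstar}
p^*:=\begin{cases}
5+4\sqrt2&\text{mixed, }N=1,\\
3+2\sqrt3&\text{mixed, }N=2,\\
3+\dfrac{4}{N-1}&\text{otherwise.}
\end{cases}
\end{equation}
The latency class $\mathcal C_p$, defined in Section~\ref{sec:prelim}, contains all polynomials of degree at most $p$ with nonnegative coefficients. The problem $\mathrm{EQ}_p$ asks for an $\eps$-equilibrium of a game with such polynomial latencies.

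\begin{theorem}[Degree dichotomy]\label{thm:main}
Fix a population and a real number $p\ge1$.
\begin{enumerate}
\item[(a)] Let $p\le p^*$. In every game with latencies in $\mathcal C_p$, the equilibrium flow of each fleet, and that of the selfish drivers, is unique on every link with nonconstant latency. If $p$ is an integer, $\mathrm{EQ}_p$ can be solved in time polynomial in the input size and $\log(1/\eps)$.
\item[(b)] Let $p>p^*$. Some game with latencies in $\mathcal C_p$ has two equilibria with different total loads on a link with nonconstant latency. If $p$ is an integer, $\mathrm{EQ}_p$ is PPAD-complete.
\end{enumerate}
Part~(b) holds on acyclic networks with latencies $a_e+b_eX^p$, $a_e,b_e\ge0$, in which each fleet and the selfish population has a single origin--destination pair. Hardness holds with polynomially bounded coefficients and inverse-polynomial $\eps$.
\end{theorem}

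\begin{table}[h]
\centering
\caption{The largest integer degree covered by Theorem~\ref{thm:main}(a). One degree higher, uniqueness fails and the problem is PPAD-complete.}
\medskip
\begin{tabular}{lcccccc}
\toprule
Number of fleets $N$&1&2&3&4&5&$\ge6$\\
\midrule
With selfish drivers&10&6&5&4&4&3\\
Without selfish drivers&--&7&5&4&4&3\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{itemize}
\item We give the weight band of a mixed routing game in closed form. For one fleet among selfish drivers, it raises the certified degree from $3$ to $5+4\sqrt2\approx10.66$.
\item We replace the bound $p<3+2/(N-1)$ of~\cite{abjs} by $p\le3+4/(N-1)$, and show that no further improvement is possible.
\item We prove PPAD-completeness for common latencies and a fixed number of players. Two fleets suffice at degree eight, and six fleets suffice at degree four.
\item We show that in this model the existence of weights, usually only a sufficient condition, is necessary for uniqueness on all networks.
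\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Routing games, marginal costs, and equilibria}

The set of \emph{classes} is $\I=\{0,1,\dots,N\}$ for a mixed population and $\I=\{1,\dots,N\}$ for a pure one. Class $0$ consists of the selfish drivers. Put $\theta_0=0$, and $\theta_i=1$ for $i\ge1$.

Each class has finitely many origin--destination demands in a directed graph with link set $E$. Each demand is routed by a flow that puts at most the amount demanded on any link. The resulting link flows of class $i$ form a polytope $\X_i\subset\R^E_{\ge0}$, and we set $\X=\prod_i\X_i$. Link $e$ has load $X_e=\sum_ix_{i,e}$ and latency $c_e(X_e)$. The pseudo-gradient and its gap function are
\[
F_{i,e}(x)=c_e(X_e)+\theta_i\,x_{i,e}\,c_e'(X_e),\qquad
\gap(x)=\max_{x'\in\X}\ip{F(x)}{x-x'}.
\]
A flow $x\in\X$ is an \emph{equilibrium} if $\gap(x)=0$, and an \emph{$\eps$-equilibrium} if $\gap(x)\le\eps$. For convex nondecreasing latencies, equilibrium means that selfish drivers use shortest paths and each fleet minimizes $\sum_ex_{i,e}c_e(X_e)$ given the other flows. In $\mathrm{EQ}_p$, the coefficients, the demands and $\eps$ are rationals written in binary.

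\subsection{Latency classes and link Jacobians}

\begin{definition}[Latencies of degree at most $p$]
The class $\mathcal C_p$ consists of the nonnegative constants and the nonnegative functions $c\in C^1[0,\infty)\cap C^2(0,\infty)$ such that
\[
c'(X)>0\quad\text{and}\quad0\le Xc''(X)\le(p-1)c'(X)\qquad\text{for all }X>0.
\]
\end{definition}

Consider one link with nonconstant latency $c\in\mathcal C_p$, class flows $(x_i)_{i\in\I}$ and load $X>0$. The Jacobian of $(F_i)_{i\in\I}$ on this link is $c'(X)J_\sigma$, where
\begin{equation}\label{eq:J}
(J_\sigma v)_i=\theta_iv_i+(1+\sigma_i)S,\qquad S:=\sum_{j\in\I}v_j,\qquad\sigma_i:=\theta_i\frac{x_ic''(X)}{c'(X)}.
\end{equation}
Here $\sigma_0=0$, and $(\sigma_1,\dots,\sigma_N)$ lies in the simplex
\[
\Sigma_p:=\Big\{\sigma\in\R^N_{\ge0}:\ \sum_i\sigma_i\le p-1\Big\}.
\]
For the latency $X^p/p$, write $\Phi_i(x)=X^p/p+\theta_ix_iX^{p-1}$ for the marginal costs. At a probability vector $s\in\R^\I$, the Jacobian of $\Phi$ is $J(s):=J_\sigma$ with $\sigma_i=(p-1)\theta_is_i$. All its entries are positive.

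\subsection{Results used from the literature}

For any map $G$ on a compact convex set $Y$, the gap of $y\in Y$ is $\max_{y'\in Y}\ip{G(y)}{y-y'}$.
\begin{itemize}
\item[(F1)] A continuous map on a nonempty compact convex set has a point of gap zero~\cite{fp}.
\item[(F2)] Let $G$ be a polynomial map of fixed degree with rational coefficients, on a nonempty rational polytope. Finding a point of gap at most $\eps$ is in PPAD, as an approximate fixed-point problem for the Lipschitz map $y\mapsto\Pi_Y(y-G(y))$~\cite{ey}. If $G$ is monotone on $Y$, the ellipsoid method finds such a point in time polynomial in the input size and $\log(1/\eps)$~\cite{nor,afsz}.
\item[(F3)] A \emph{P-matrix} is a matrix whose principal minors are all positive. If $P$ is a P-matrix, then $\max_kz_k(Pz)_k>0$ for all $z\ne0$~\cite{fiedler}. By compactness, $\max_kz_k(Pz)_k\ge\kappa\norm z_\infty^2$ for some $\kappa>0$.
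\item[(F4)] For some constant $\eps_0>0$, finding an $\eps_0$-Nash equilibrium of a polymatrix game with two actions per player and payoffs in $[0,1]$ is PPAD-hard~\cite{rubinstein,dfhm}.
\end{itemize}

\section{The Weight Band: Definition and Geometry}

\subsection{Weighted link condition}

Give weight $w_i=1$ to each fleet and weight $w_0=w>0$ to the selfish class, if there is one. Set
\[
H_{w,\sigma}(v):=\sum_{i\in\I}w_i\,v_i\,(J_\sigma v)_i .
\]

\begin{definition}[Weight band]
For a mixed population, the band $\mathcal W_p$ is the set of $w>0$ such that $H_{w,\sigma}$ is positive semidefinite for every $\sigma\in\Sigma_p$.
\end{definition}

\begin{proposition}[Closed form of the band]\label{prop:band}
A weight $w$ belongs to $\mathcal W_p$ if and only if
\begin{equation}\label{eq:band}
N(w-1)^2\le4w\qquad\text{and}\qquad(N-1)(w-1)^2+(p-w)^2\le4w.
\end{equation}
The band is nonempty if and only if $p\le p^*$. It contains the Euclidean weight $w=1$ if and only if $p\le3$.
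\end{proposition}

The first inequality comes from links used only by selfish drivers, and the second from links used only by one fleet. The proofs for this section are in Appendix~\ref{app:band}.

\subsection{Monotonicity up to the threshold}

At $p=p^*$ the form can be singular. This case matters, because it includes five fleets with quartic latencies. The next lemma locates the null directions. We write $e_j$ for the $j$th unit vector.

\begin{lemma}[Critical weights]\label{lem:critical}
Let $p=p^*$, for a mixed or pure population. There is $w>1$ such that $H_{w,\sigma}$ is positive semidefinite for all $\sigma\in\Sigma_p$. Moreover, if $H_{w,\sigma}(v)=0$ and $v\ne0$, then either $\sigma=(p-1)e_j$ for some fleet $j$, or $\sigma=0$ and $v_1S>0$.
\end{lemma}

Summing over links shows that $(w_iF_i)_{i\in\I}$ is monotone. Neither kind of null direction can join two equilibria, and Theorem~\ref{thm:main}(a) follows (Appendix~\ref{app:positive}). The uniqueness proof uses only that the sets $\X_i\subset\R^E_{\ge0}$ are convex, so it also covers congestion games that do not come from a network.

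\begin{remark}[The players need not know the weights]
As noted in~\cite{sgn}, projection onto a product set does not depend on the player weights. The ordinary projected extragradient iteration is therefore also the extragradient iteration of the weighted metric. For polynomial latencies of degree at most $p^*$, it converges to an equilibrium for every sufficiently small common step size, by Korpelevich's theorem for monotone Lipschitz maps~\cite{korpelevich}.
\end{remark}

\subsection{The obstruction above the threshold}

When no weights exist, a separating hyperplane gives finitely many link states whose combined curvature is negative for every class at once.

\begin{lemma}[Obstruction]\label{lem:obstruction}
Let $p>p^*$. There are positive rationals $a_r$, strictly positive rational probability vectors $s_r\in\R^\I$, and vectors $v_r\in(\mathbb Z\setminus\{0\})^\I$, for $r=1,\dots,R$, such that
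\begin{equation}\label{eq:obstruction}
\sum_{r=1}^Ra_r\,v_{r,i}\,\big(J(s_r)v_r\big)_i<0\qquad\text{for every }i\in\I.
\end{equation}
\end{lemma}

\section{Canonical Example: One Fleet Among Selfish Drivers}

For $N=1$, with the selfish class listed first,
\[
J_\sigma=\begin{bmatrix}1&1\\1+\sigma&2+\sigma\end{bmatrix},\qquad0\le\sigma\le p-1.
\]

\paragraph{Failure of the Euclidean test.}
A quartic link used only by the fleet has $\sigma=3$. The symmetric part of $J_3$ has determinant $5-25/4<0$, so the link is not monotone in the Euclidean metric.

\paragraph{The band.}
For fixed $\sigma$, the condition on $w$ is $4w(2+\sigma)\ge(w+1+\sigma)^2$. This is the closure of the two-player band of~\cite{sgn}, with curvatures $1$ and $2+\sigma$ and couplings $1$ and $1+\sigma$. Intersecting over $\sigma$ gives
\[
\mathcal W_p=\Big\{w:\ \big(\sqrt{p+1}-1\big)^2\le w\le\big(\sqrt2+1\big)^2\Big\}.
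\]
This is about $[1.53,5.83]$ for $p=4$ and $[5.37,5.83]$ for $p=10$.

\paragraph{The obstruction at degree eleven.}
For $\sigma=0$ and $v=(-3,5)$, the products $v_i(J_\sigma v)_i$ are $(-6,35)$. For $\sigma=10$ and $v=(7,-5)$, they are $(14,-85)$. Now
\[
12\,(-6,35)+5\,(14,-85)=(-2,-5).
\]
Moving the two share vectors slightly into the interior of the simplex gives~\eqref{eq:obstruction}.

\section{Beyond the Band: Multiplicity and Hardness}\label{sec:hard}

Throughout this section the population and $p>p^*$ are fixed, and constants may depend on them. We first work in a linear model and then realize it by a routing game. The proofs are in Appendix~\ref{app:hard}.

\subsection{Circuits}

\begin{definition}[Circuit]
A circuit consists of the following data.
\begin{itemize}
\item For each class $i$, a nonempty directed multigraph $\Gamma_i$ without isolated vertices. Its edges are divided into \emph{ports} and \emph{controls}. Ignoring directions, the ports form a spanning tree of each component.
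\item A partition of all ports into \emph{resources}, each containing at most one port of each class.
\item For each resource $r$, a coefficient $a_r>0$ and a probability vector $s_r\in\R^\I$. The support of $s_r$ is the set of classes with a port in $r$.
\end{itemize}
\end{definition}

Any assignment $y$ of real values to the controls extends uniquely to signed circulations $u(y)$ on the graphs $\Gamma_i$. Let $Z_ry\in\R^\I$ list the values on the ports of $r$, with zeros for absent classes. The entries of $Z_r$ lie in $\{0,\pm1\}$. The \emph{circuit matrix} is
\[
A:=\sum_ra_r\,Z_r^\top J(s_r)\,Z_r.
\]
Call $a_r(J(s_r)Z_ry)_i$ the \emph{force} on the class-$i$ port of $r$. Then $(Ay)_k$ is the signed sum of the forces around the fundamental cycle of control $k$.

We will modify circuits in the following ways. Deleting controls replaces $A$ by a principal submatrix. Subdividing control $k$ creates a new port in series with it, which carries $y_k$ or $-y_k$ according to its orientation. A resource with a single port, of class $i$, is called a \emph{resistor}. Its force is $\rho$ times its value, where the \emph{resistance} $\rho=a_rJ(s_r)_{ii}$ can be any positive number. A resistor in series with $k$ contributes $\rho$ to $A_{kk}$ and nothing to the other entries.

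\subsection{Simulating an arbitrary matrix}

Divide the controls into \emph{main} and \emph{auxiliary} ones, and write $y=(y^\mn,y^\ax)$. When $A_{\ax\ax}$ is invertible, the \emph{effective matrix} is the Schur complement $A_{\mn\mn}-A_{\mn\ax}A_{\ax\ax}^{-1}A_{\ax\mn}$.

\begin{lemma}[Negative curvature]\label{lem:negative}
There is a circuit with one main control, in series with a resistor, such that $A_{\ax\ax}$ is a P-matrix and the effective matrix is the scalar $-1$. Its data are rational if $p$ is an integer.
\end{lemma}

\begin{lemma}[Universality]\label{lem:universal}
Let $p$ be an integer. Given a rational $m\times m$ matrix $Q$, one can construct in polynomial time a circuit with effective matrix $Q$ such that
\begin{equation}\label{eq:kappa}
\max_kz_k(A_{\ax\ax}z)_k\ge\kappa\norm z_\infty^2\qquad\text{for all }z,
\end{equation}
where $\kappa>0$ does not depend on $Q$. The vectors $s_r$ come from a fixed finite set. The size of the circuit and the coefficients $a_r$ are bounded by a polynomial in $m$ and $\max_{k,l}|Q_{kl}|$.
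\end{lemma}

\subsection{Realization on a network}

\begin{lemma}[Realization]\label{lem:realize}
Fix a circuit, a box $Y=\prod_k[-b_k,b_k]$ with $b_k>0$, a vector $q$ indexed by the controls, and $\eps\in(0,1)$. Let the integer $B\ge2$ bound the total number of vertices and edges, and all the numbers $a_r$, $b_k$, $1/b_k$, $|q_k|$, $1/\eps$, and $1/s_{r,i}$ for $s_{r,i}>0$. Put $\delta=B^{-C}$, for a sufficiently large integer constant $C$.

There is an acyclic routing game, with latencies $a_e+b_eX^p$ and one origin--destination pair per class, with the following properties.
\begin{enumerate}
\item[(i)] There are an affine map $y\mapsto x(y)$ from $Y$ to $\X$ and a linear map $\tilde y$ with $\tilde y(x(y))=y$. Each resource $r$ corresponds to a link with nonconstant latency, on which $x(y)$ has class flows $s_r+\delta Z_ry$.
\item[(ii)] Let $x\in\X$, and let $y$ be the point of $Y$ nearest to $\tilde y(x)$. If $y'\in Y$ satisfies $\ip{F(x)}{x-x(y')}\le\delta\eps/2$, then
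\[
\norm{x-x(y)}_1\le\delta\eps\qquad\text{and}\qquad\ip{Ay+q}{y-y'}\le\eps.
\]
\end{enumerate}
The demands and latency coefficients are at most $\poly(B)$. For integer $p$ and rational data, the game can be constructed in polynomial time.
\end{lemma}

The map $y\mapsto-y$ on $[-1,1]$ has gap zero at both endpoints, and realizing the circuit of Lemma~\ref{lem:negative} turns these into two equilibria. Realizing the circuits of Lemma~\ref{lem:universal} simulates polymatrix games. Appendix~\ref{app:final} derives Theorem~\ref{thm:main}(b) in this way.

\section{Future Work}

Our hard instances give different classes different origins and destinations. We do not know the threshold when all classes share one origin and one destination. It would also be useful to treat several selfish classes, such as cars and trucks, that contribute differently to congestion. The band then becomes a cone of weights, and one can ask whether its emptiness still implies hardness.

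\section{Related Work}

Weighted monotonicity goes back to Rosen~\cite{rosen}. From Sharma~\cite{sgn} we take the method of computing the whole band of admissible weights for a game that fails the Euclidean test. That paper gives sufficient conditions for contraction in differentiable games, and does not study routing or complexity. We impose the condition separately at each link state and keep the signs of the couplings, which is what makes it exact.

Orda, Rom and Shimkin~\cite{ors} brought Rosen's condition to routing. The closest uniqueness theorem is that of Altman et al.~\cite{abjs}, whose link-by-link Jacobian argument we follow. Mixed equilibria are studied in~\cite{harker,bakp}, and Toso et al.~\cite{toso} obtain uniqueness for one fleet from Euclidean strong monotonicity. Another line of work allows general latencies and restricts the network or the strategy sets instead~\cite{richman,bfhh,ht}. The examples of Bhaskar et al.~\cite{bfhh} are the precedent for multiplicity under common latencies.

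For common affine latencies, equilibria minimize a convex potential~\cite{ccs}. Klimm and Warode~\cite{kw} prove PPAD-completeness for player-specific affine latencies. Bhaskar and Lolakapuri~\cite{bl} give algorithms for parallel links, and show that deciding whether there is an equilibrium with prescribed cost bounds is NP-hard. We know of no earlier PPAD-hardness result for common latencies, and no earlier matching bounds on the degree.

Two of our tools are classical. The separation argument in Lemma~\ref{lem:obstruction} parallels the dual characterization of diagonal stability by Barker, Berman and Plemmons~\cite{bbp}. Lemma~\ref{lem:realize} starts from the textbook reduction of circulations to transportation problems~\cite{amo}.

\section{Conclusion}

For fleet routing with latencies of bounded degree, uniqueness and tractability on all networks are decided by a condition on a single link. If some choice of player weights makes every link state monotone, the equilibrium is unique and can be approximated in polynomial time. Otherwise uniqueness fails and the problem is PPAD-complete. The transition occurs at the degree~\eqref{eq:pstar}.

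\appendix

\section{Proofs for the Weight Band}\label{app:band}

\subsection{The band and the critical weights}

\begin{proof}[Proof of Proposition~\ref{prop:band}]
By~\eqref{eq:J},
\[
H_{w,\sigma}(v)=wv_0S+\sum_{i=1}^N\big(v_i^2+(1+\sigma_i)v_iS\big).
\]
Substitute $v_0=S-\sum_{i\ge1}v_i$ and complete the squares:
\begin{equation}\label{eq:squares}
H_{w,\sigma}(v)=\sum_{i=1}^N\Big(v_i+\tfrac12(1+\sigma_i-w)S\Big)^2+g(\sigma)S^2,\qquad
g(\sigma):=w-\tfrac14\sum_{i=1}^N(1+\sigma_i-w)^2.
\end{equation}
Since $(S,v_1,\dots,v_N)$ are free coordinates, the form is positive semidefinite exactly when $g(\sigma)\ge0$. The function $g$ is concave, so it suffices to check the vertices $0$ and $(p-1)e_j$ of $\Sigma_p$. These give~\eqref{eq:band}. At $w=1$, the conditions reduce to $p\le3$.

The band shrinks as $p$ grows, so it remains to find the largest $p$ for which~\eqref{eq:band} is solvable.

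For $N=1$, the first inequality gives $w\le3+2\sqrt2$. The second gives $p\le w+2\sqrt w\le5+4\sqrt2$. Both are equalities at $w=3+2\sqrt2$ and $p=p^*$.

For $N=2$, the first inequality gives $w\le2+\sqrt3$. The second gives $p\le w+\sqrt{8-(w-3)^2}$. This bound increases with $w$ up to $w=5$, so $p\le3+2\sqrt3$. Both inequalities are equalities at $w=2+\sqrt3$ and $p=p^*$.

For $N\ge3$, take $p=p^*$ and $w=1+4/(N-1)$. Then $p-w=2$, and the second inequality is an equality. The first follows from it, because $0<w-1\le2$. Conversely, for any $N\ge2$ and any $p$, take $\sigma=(p-1)e_1$, $v_0=0$, $v_1=-1$, and $v_i=2/(N-1)$ for $i\ge2$. Then $S=1$ and
\begin{equation}\label{eq:test}
H_{w,\sigma}(v)=3+\frac4{N-1}-p,
\end{equation}
whatever the value of $w$. So for $N\ge3$ the band is empty when $p>p^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:critical}]
For a mixed population, use the weight $w>1$ just found at $p=p^*$. Suppose $H_{w,\sigma}(v)=0$ and $v\ne0$. If $S=0$, then~\eqref{eq:squares} gives $v_1=\dots=v_N=0$, and hence $v=0$. So $S\ne0$ and $g(\sigma)=0$. As $g$ is strictly concave and nonnegative on $\Sigma_p$, the point $\sigma$ is a vertex. If $\sigma=0$, the first square in~\eqref{eq:squares} gives $v_1S=(w-1)S^2/2>0$.

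A pure population with $N\ge3$ is the special case $v_0=0$. For a pure population with $N=2$ we have $p=7$, and $w$ plays no role. Put $\lambda_j=\sigma_j/6$ and $\lambda_0=1-\lambda_1-\lambda_2\ge0$. Then
\[
H_{w,\sigma}(v)=\lambda_0\,(v_1^2+v_2^2+S^2)+2\lambda_1(v_1+S)^2+2\lambda_2(v_2+S)^2\ge0.
\]
If this vanishes at $v\ne0$, then $\lambda_0=0$. The forms $v_1+S$ and $v_2+S$ are linearly independent, so $\lambda_1$ or $\lambda_2$ is also zero. Thus $\sigma=6e_j$ for some $j$.
\end{proof}

\subsection{Uniqueness and polynomial time}\label{app:positive}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The classes $\mathcal C_p$ increase with $p$, so for uniqueness we may take $p=p^*$. Use the weights of Lemma~\ref{lem:critical}.

Let $x,x'\in\X$. Call a link $e$ \emph{active} if its latency is nonconstant and $v:=(x'_{i,e}-x_{i,e})_{i\in\I}$ is nonzero. On an active link, the load of $x^t=x+t(x'-x)$ is positive for $0<t<1$. The function
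\[
\psi_e(t)=\sum_iw_iv_iF_{i,e}(x^t)
\]
is continuous on $[0,1]$. On $(0,1)$ its derivative is $c_e'(X_e^t)H_{w,\sigma(t)}(v)\ge0$. Put
\[
\Delta_i:=\sum_e\big(F_{i,e}(x')-F_{i,e}(x)\big)(x'_{i,e}-x_{i,e}).
\]
Only active links contribute to $\Delta_i$, so
\begin{equation}\label{eq:mono}
\sum_iw_i\Delta_i=\sum_{e\text{ active}}\big(\psi_e(1)-\psi_e(0)\big)\ge0.
\end{equation}

Now let $x$ and $x'$ be equilibria. Since $\X$ is a product, the equilibrium inequality holds for each class separately. Adding the inequalities at $x$ and $x'$ gives $\Delta_i\le0$ for each $i$. By~\eqref{eq:mono}, every $\psi_e$ is constant. Hence $H_{w,\sigma(t)}(v)=0$ on every active link, for all $t\in(0,1)$.

Suppose $\sigma(t)=(p-1)e_j$ for some $t\in(0,1)$. Since $Xc''\le(p-1)c'$, fleet $j$ then carries the whole load of the link. The other classes have zero flow at an interior point of a segment of nonnegative flows, so $v_i=0$ for $i\ne j$. But then $H_{w,\sigma(t)}(v)=(p+1)v_j^2>0$, a contradiction.

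By Lemma~\ref{lem:critical}, we therefore have $\sigma(t)=0$ for all $t\in(0,1)$, and $v_1S>0$. Consequently
\[
\frac{d}{dt}\,v_1F_{1,e}(x^t)=c_e'(X_e^t)\,v_1(v_1+S)>0.
\]
So every active link contributes a positive amount to $\Delta_1$. As $\Delta_1\le0$, there is no active link. This proves uniqueness, and existence is (F1).

For integer $p\le p^*$, a rational weight $w\ge1$ makes all the forms positive semidefinite. In the mixed case, \eqref{eq:band} holds with $w=11/2$ for $(N,p)=(1,10)$, and with $w=7/2$ for $(N,p)=(2,6)$. For $N\ge3$, take $w=1+4/(N-1)$. The pure case needs no weight.

The derivation of~\eqref{eq:mono} shows that $(w_iF_i)_i$ is monotone. Pull this map back to the polytope of flows for the individual origin--destination pairs. This preserves monotonicity and the gap, so (F2) gives a flow of weighted gap at most $\eps$. The weighted gap is $\sum_iw_i\gap_i$, where $\gap_i\ge0$ is the gap of class $i$. Since all $w_i\ge1$, the flow is an $\eps$-equilibrium.
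\end{proof}

\subsection{The obstruction}

\begin{proof}[Proof of Lemma~\ref{lem:obstruction}]
Let $T\subset\R^\I$ be the set of vectors $(v_i(J(s)v)_i)_{i\in\I}$, where $s$ is a strictly positive rational probability vector and $v\in(\mathbb Z\setminus\{0\})^\I$. If a convex combination of elements of $T$ is strictly negative, perturb its positive coefficients to rationals, and we are done.

Otherwise the convex hull of $T$ can be separated from the open negative orthant. This gives a nonzero $\omega\ge0$ with $\ip\omega t\ge0$ for all $t\in T$. By homogeneity and continuity,
\[
\sum_i\omega_iv_i(J(s)v)_i\ge0\qquad\text{for all }v\in\R^\I\text{ and all probability vectors }s.
\]
The set $T$ is invariant under permutations of the fleets. By averaging, we may assume that all fleets have the same weight. This weight is positive: in the pure case because $\omega\ne0$, and in the mixed case because $v_0S$ takes negative values. Normalize it to $1$.

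In the mixed case, $\sigma$ ranges over all of $\Sigma_p$ as $s$ varies. By~\eqref{eq:squares}, $w=\omega_0$ satisfies~\eqref{eq:band}. In particular $w>0$, which contradicts Proposition~\ref{prop:band}. In the pure case, $s=e_1$ and the vector used in~\eqref{eq:test} give a contradiction.
\end{proof}

\section{Proofs of Multiplicity and Hardness}\label{app:hard}

\subsection{Constructing the circuits}

\begin{proof}[Proof of Lemma~\ref{lem:negative}]
Take $(a_r,s_r,v_r)_{r\le R}$ from Lemma~\ref{lem:obstruction}. Let $L$ be a common multiple of all the $|v_{r,i}|$, and put
\[
\phi_{r,i}:=a_r(J(s_r)v_r)_i,\qquad
\rho_i:=-\frac{\sum_rv_{r,i}\phi_{r,i}}{\sum_r|v_{r,i}|}>0.
\]

\emph{A singular circuit.} The graph $\Gamma_i$ is a ring of $R$ stages, with junctions $\alpha_1,\dots,\alpha_R$ and $\alpha_{R+1}=\alpha_1$. Stage $r$ consists of $L/|v_{r,i}|$ internally disjoint branches from $\alpha_r$ to $\alpha_{r+1}$. Each branch is a path containing:
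\begin{itemize}
\item $|v_{r,i}|$ ports of \emph{type} $r$, directed along the branch if $v_{r,i}>0$ and against it otherwise;
\item one resistor of resistance $\rho_i$, directed along the branch.
\end{itemize}
Insert a control, directed along the branch, in every branch of stage $1$ and in all but one branch of each later stage. The branches without a control form a path through the junctions, and every other branch is cut exactly once. So the ports form a spanning tree.

Each class has exactly $L$ ports of type $r$. Group these into $L$ resources with one port per class, each with data $(a_r,s_r)$.

Send $|v_{r,i}|$ units along each branch of stage $r$ in $\Gamma_i$. Every stage carries $L$ units, so this is a circulation. Let $z\ne0$ be its vector of control values. Each resource of type $r$ sees the vector $v_r$. The signed sum of the forces along a branch of stage $r$ is therefore
\[
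v_{r,i}\phi_{r,i}+\rho_i|v_{r,i}|.
\]
This is the same for all branches of the stage, and its sum over $r$ is zero by the choice of $\rho_i$. So the forces sum to zero around every cycle. Hence $Az=0$ and $\det A=0$.

\emph{Passing to a minimal minor.} Choose an inclusion-minimal nonempty set of controls whose principal minor is nonpositive, and delete all other controls. Declare one remaining control to be main and the others auxiliary. By minimality, $A_{\ax\ax}$ is a P-matrix. The effective matrix of the reduced circuit is the scalar $\det A/\det A_{\ax\ax}\le0$, where an empty determinant is $1$.

Now halve the resistance on the branch of the main control. This lowers $A_{\mn\mn}$ and changes no other entry, so the effective matrix becomes strictly negative. Multiplying all resource coefficients by a positive constant makes it $-1$. If $p$ is an integer, every number used is rational.
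\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:universal}]
Take $m$ disjoint copies of the circuit of Lemma~\ref{lem:negative}, with coefficients multiplied by an integer $\lambda\ge1$ to be chosen. Their main controls belong to one class $i$, and the effective matrix is $-\lambda I$.

Fix another class $j$. Let $s$ and $s'$ be supported on $\{i,j\}$, with $(s_i,s_j)=(\frac23,\frac13)$ and $(s_i',s_j')=(\frac13,\frac23)$. Write $J=J(s)$ and $J'=J(s')$. We have $J_{ij}=1+(p-1)\theta_is_i$ and $J_{ji}=1+(p-1)\theta_js_j$, and similarly for $J'$. At least one of $\theta_i,\theta_j$ is $1$, so
\[
\gamma:=\frac{J_{ij}J'_{ji}}{J_{jj}+J'_{jj}}\;>\;\gamma':=\frac{J'_{ij}J_{ji}}{J_{jj}+J'_{jj}}\;>\;0.
\]

A \emph{coupler} between main controls $k\ne l$ is built as follows. Add to $\Gamma_j$ a new directed triangle, consisting of an auxiliary control $h$ and two ports. Pair the first port with a new port carrying $y_k$, in a resource with data $(a,s)$. Pair the second with a new port carrying $\pm y_l$, in a resource with data $(a,s')$. In the coordinates $(k,l,h)$, this adds
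\[
a\begin{bmatrix}J_{ii}&0&J_{ij}\\0&J'_{ii}&\pm J'_{ij}\\J_{ji}&\pm J'_{ji}&J_{jj}+J'_{jj}\end{bmatrix}
\]
to the circuit matrix. The control $h$ interacts with no other auxiliary control. So the coupler adds $\mp a(\gamma,\gamma')$ to the entries $(k,l)$ and $(l,k)$ of the effective matrix. Apart from this, it changes only two diagonal entries, each by $O(a)$.

Exchanging $k$ and $l$ gives $\mp a(\gamma',\gamma)$ instead. The vectors $(\gamma,\gamma')$ and $(\gamma',\gamma)$ are linearly independent, and every real number is a difference of two numbers that are at least $1$. Hence four couplers, with coefficients $1\le a=O(1+|Q_{kl}|+|Q_{lk}|)$, produce the entries $(Q_{kl},Q_{lk})$. Do this for every pair.

Next choose $\lambda$ so that each effective diagonal entry is below $Q_{kk}$. A polynomially bounded value suffices. Make up each difference with a resistor in series with $k$. The effective matrix is now $Q$.

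Finally, $A_{\ax\ax}$ is block diagonal. Each block is a multiple, by a factor of at least $1$, of either the scalar $J_{jj}+J'_{jj}$ or the P-matrix of Lemma~\ref{lem:negative}. Applying (F3) to a block on which $z$ attains its maximum norm gives~\eqref{eq:kappa}.
\end{proof}

\subsection{From circuits to routing games}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
Below, $\poly(B)$ denotes bounds that do not depend on $C$. We take $C\ge4$, and put $M=\delta^{-7}$.

\emph{The network.} Give each edge $e$ of $\Gamma_i$ a base value: $\bar x_e=s_{r,i}$ if $e$ is a port of resource $r$, and $\bar x_e=\delta b_e$ if $e$ is a control. The nodes of the network are the vertices of all the $\Gamma_i$, a node $m_e$ for each edge $e$, two nodes $r^-,r^+$ for each resource, and an origin $o_i$ and a destination $d_i$ for each class.

Each edge $e=(\alpha,\beta)$ of $\Gamma_i$ gives a \emph{forward route} from $\alpha$ to $m_e$ and a \emph{backward route} from $\beta$ to $m_e$.
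\begin{itemize}
\item If $e$ is a control, both routes are single links. Their latencies are the constants $\max(q_e,0)$ and $\max(-q_e,0)$ respectively.
\item If $e$ is a port of $r$, the forward route is $\alpha\to r^-\to r^+\to m_e$. Its middle link is shared by all ports of $r$ and has latency $(a_r/\delta)X^p/p$. Its outer links have latency $0$. The backward route is one link with constant latency $(a_r/\delta)\Phi_i(s_r)$.
\end{itemize}
Add \emph{terminal links} $o_i\to\alpha$ and $m_e\to d_i$, for all vertices $\alpha$ and edges $e$ of $\Gamma_i$. The \emph{target} $\tau_\ell$ of a terminal link $\ell$ is the sum of the base values of the routes leaving $\alpha$, or entering $m_e$, respectively. Its latency is $M(X/\tau_\ell)^p$. Class $i$ sends $2\sum_{e\in\Gamma_i}\bar x_e$ units from $o_i$ to $d_i$.

The network is acyclic. From $r^+$, class $i$ can reach $d_i$ only through the node $m_e$ of its unique port in $r$. So every $o_i$--$d_i$ path consists of one route of $\Gamma_i$ between two terminal links. Only the links $r^-\to r^+$ can carry more than one class. The targets lie in $[\delta/B,2B]$, and the claims about coefficient size and construction time follow.

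\emph{Property (i).} For $y\in Y$, let $x(y)$ send $\bar x_e+\delta u_e(y)$ on the forward route of $e$, and $\bar x_e-\delta u_e(y)$ on the backward route. On controls these amounts are nonnegative by the definition of $Y$. On ports they are nonnegative because $|u_e(y)|\le B^2$ and $\bar x_e\ge1/B$. Since $u(y)$ is a circulation, each terminal link carries exactly its target.

For any $x\in\X$, let $f_e^+$ and $f_e^-$ be the flows on the two routes of $e$, and put $\tilde u_e=(f_e^+-f_e^-)/(2\delta)$. Let $\tilde y(x)$ be the restriction of $\tilde u$ to the controls. Then (i) holds.

\emph{Terminal links are near their targets.} Let $x,y,y'$ be as in (ii). Write $F=F^{\mathrm T}+F^{\mathrm R}$, where $F^{\mathrm T}$ is supported on the terminal links and $F^{\mathrm R}$ on the routes. On $\X$, the map $F^{\mathrm R}$ has norm and Lipschitz constant at most $\poly(B)/\delta$. The diameter of $\X$ is at most $\poly(B)$.

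For a terminal link $\ell$, put $\eta_\ell=X_\ell-\tau_\ell$, and let $\zeta=\sum_\ell|\eta_\ell|$. The marginal cost of the class $i(\ell)$ that uses $\ell$ is $(1+p\theta_{i(\ell)})M(X_\ell/\tau_\ell)^p$. The $\eta_\ell$ of each class sum to zero, and $(t^p-1)(t-1)\ge(t-1)^2$ for $t\ge0$. Hence
\begin{equation}\label{eq:penalty}
\ip{F^{\mathrm T}(x)}{x-x(y')}
=M\sum_\ell(1+p\theta_{i(\ell)})\Big(\big(X_\ell/\tau_\ell\big)^p-1\Big)\eta_\ell
\;\ge\;M\sum_\ell\frac{\eta_\ell^2}{\tau_\ell}\;\ge\;0.
\end{equation}
By the hypothesis of (ii), the left side is at most $\poly(B)/\delta$. The Cauchy--Schwarz inequality then gives
\[
\zeta\le\poly(B)\,(\delta M)^{-1/2}=\poly(B)\,\delta^3.
\]

\emph{Rounding.} Write $\eta_e$ and $\eta_\alpha$ for the deviations on $m_e\to d_i$ and $o_i\to\alpha$. Then
\[
f_e^\pm=\bar x_e\pm\delta\tilde u_e+\eta_e/2.
\]
The net outflow of $\delta\tilde u$ at $\alpha$ is $\eta_\alpha-\frac12\sum\eta_e$, where the sum is over the routes leaving $\alpha$. The absolute values of these net outflows sum to at most $\zeta$. For a control $k$, the inequalities $f_k^\pm\ge0$ give $\delta|\tilde u_k-y_k|\le|\eta_k|/2$.

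Removing a port $e$ from its spanning tree defines a cut that is crossed only by $e$ and by controls. Sum the net outflows of $\delta(\tilde u-u(y))$ over one side of this cut. This gives $\delta|\tilde u_e-u_e(y)|\le2\zeta$. Therefore
\begin{equation}\label{eq:round}
\norm{x-x(y)}_1\le\poly(B)\,\zeta\le\poly(B)\,\delta^3.
\end{equation}

\emph{Linearization.} By~\eqref{eq:penalty} and the hypothesis, $\ip{F^{\mathrm R}(x)}{x-x(y')}\le\delta\eps/2$. Using~\eqref{eq:round} to replace $x$ by $x(y)$, we obtain
\[
\delta^{-1}\ip{F^{\mathrm R}(x(y))}{x(y)-x(y')}\le\eps/2+\poly(B)\,\delta.
\]
By the choice of the route latencies, the left side equals
\[
\sum_r\frac{a_r}{\delta}\ip{\Phi(s_r+\delta Z_ry)-\Phi(s_r)}{Z_r(y-y')}+\ip q{y-y'}.
\]
The second derivatives of $\Phi$ are bounded near the probability simplex. By Taylor's theorem, this expression differs from $\ip{Ay+q}{y-y'}$ by at most $\poly(B)\,\delta$. Since $\eps\ge1/B$, both conclusions of (ii) hold once $C$ is large enough.
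\end{proof}

\subsection{Completing the proof}\label{app:final}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\emph{Eliminating the auxiliary controls.} Consider a circuit that satisfies~\eqref{eq:kappa} and has effective matrix $Q$. For each main control, set $b_k=1$. For each auxiliary control, set $q_k=0$, and let $b_k$ be $1$ plus the $\ell_1$ norm of row $k$ of $A_{\ax\ax}^{-1}A_{\ax\mn}$.

Suppose $y\in Y$ satisfies $\ip{Ay+q}{y-y'}\le\eps$ for all $y'\in Y$ with the same main coordinates. Put $h=-A_{\ax\ax}^{-1}A_{\ax\mn}y^\mn$ and $z=y^\ax-h$. Then $|h_k|\le b_k$ and $(Ay+q)^\ax=A_{\ax\ax}z$. Replacing the single auxiliary coordinate $y_k$ by $h_k$ gives $z_k(A_{\ax\ax}z)_k\le\eps$. By~\eqref{eq:kappa}, $\norm z_\infty\le\sqrt{\eps/\kappa}$. Since $(Ay)^\mn=Qy^\mn+A_{\mn\ax}z$, we get
\begin{equation}\label{eq:elim}
\norm{(Ay)^\mn-Qy^\mn}_\infty\le\norm{A_{\mn\ax}}_{\infty\to\infty}\sqrt{\eps/\kappa}.
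\end{equation}

\emph{Two equilibria.} Take the circuit of Lemma~\ref{lem:negative}, which satisfies~\eqref{eq:kappa} by (F3), and call its main control $*$. Apply Lemma~\ref{lem:realize} with the box above, $q=0$, and a small constant $\eps$. The set
\[
\X^+=\{x\in\X:\ \tilde y_*(x)\ge\tfrac12\}
\]
is compact and convex, and contains $x(y')$ whenever $y'_*\ge\frac12$. By (F1), it contains a point $x^+$ whose gap relative to $\X^+$ is zero.

Let $y$ be the point of $Y$ nearest to $\tilde y(x^+)$. Then $y_*\ge\frac12$, and the conclusions of Lemma~\ref{lem:realize}(ii) hold for every $y'\in Y$ with $y'_*\ge\frac12$. By~\eqref{eq:elim}, $(Ay)_*=-y_*+O(\sqrt\eps)\le-\frac14$ for small $\eps$. Replacing $y_*$ by $1$ then gives $(1-y_*)/4\le\eps$. So $\tilde y_*(x^+)\ge y_*\ge\frac34$ for small $\eps$.

The constraint that defines $\X^+$ is thus slack at $x^+$. For any $x'\in\X$, an initial part of the segment from $x^+$ to $x'$ lies in $\X^+$. Hence $\ip{F(x^+)}{x^+-x'}\le0$, and $x^+$ is an equilibrium of the whole game.

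The same argument on $\{\tilde y_*\le-\frac12\}$ gives an equilibrium $x^-$ whose rounded main coordinate is at most $-\frac34$. Consider the link of the resistor in series with $*$. By Lemma~\ref{lem:realize}, its loads under $x^+$ and $x^-$ differ by at least $\delta(\frac32-2\eps)>0$. This link has nonconstant latency.

\emph{PPAD-completeness.} Let $p$ be an integer. Membership in PPAD is (F2). For hardness, take an $m$-player game as in (F4), and let player $k$ choose its first action with probability $(1+y_k)/2$. Its expected payoff has the form $-y_k(Qy+q^\mn)_k$ plus terms independent of $y_k$. Here $Q_{kk}=0$, and the entries of $Q$ and $q^\mn$ are $O(m)$. The regret of each player is at most the gap of the map $y\mapsto Qy+q^\mn$ on $[-1,1]^m$.

Apply Lemma~\ref{lem:universal} to $Q$, and then Lemma~\ref{lem:realize} with $q=(q^\mn,0)$ and the box above. By~\eqref{eq:kappa}, $\norm{A_{\ax\ax}^{-1}}_{\infty\to\infty}\le1/\kappa$. So the box is polynomially bounded, and we may take $B=\poly(m,1/\eps)$.

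From any $(\delta\eps/2)$-equilibrium, Lemma~\ref{lem:realize}(ii) gives, in polynomial time, a point $y\in Y$ of gap at most $\eps$ for the map $y\mapsto Ay+q$. By~\eqref{eq:elim}, the gap of $y^\mn$ for the map $y^\mn\mapsto Qy^\mn+q^\mn$ is at most
\[
\eps+2m\norm{A_{\mn\ax}}_{\infty\to\infty}\sqrt{\eps/\kappa}.
\]
This is at most $\eps_0$ for a suitable $\eps=1/\poly(m)$, and $y^\mn$ then defines an $\eps_0$-Nash equilibrium. With this choice, $B$, $1/\delta$ and all coefficients of the routing game are polynomially bounded in $m$.
\end{proof}

\end{document}
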